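# Rough Links Beat the Parametric Rate: Sharp Estimation of the Central Mean Subspace via Smoothed Gradient Outer Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Xu, Kpotufe and Hsu showed that, when the covariate density is known, the expected smoothed gradient outer product (ESGOP) recovers the central mean subspace of a $k$-index model at rate $n^{-1/2}$. The ESGOP also makes sense for non-differentiable links, and can then diverge as the smoothing radius shrinks. We show that the speed of this divergence determines the minimax rate, up to constants free of $n$ and of the ambient dimension. Rougher links give faster rates, although the link is unknown. In fixed dimension, roughness exponent $s\in(0,1)$ gives the rate $n^{-(k+2)/(2k+4s)}$ if $k+4s>2$. For $k=1$ the rate is $1/(n\sqrt{\log n})$ at $s=1/4$, and $n^{-2/(1+4s)}$ below $1/4$. A single procedure attains all these rates and returns a confidence set of optimal radius.

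## 1 Introduction

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ follow a multi-index model,
$$g(x):=\mathbb E[Y\mid X=x]=f(U^\top x),$$
where the link $f:\mathbb R^k\to\mathbb R$ and the matrix $U\in\mathbb R^{d\times k}$ are unknown. The target is $\operatorname{col}(U)$, the *central mean subspace* (CMS).

Yuan, Xu, Kpotufe and Hsu [13] estimate it through the ESGOP, the second-moment matrix of the gradient of $g$ after Gaussian smoothing at a radius $h$. They assume $f$ is differentiable and keep $h$ fixed. Their error bound has order $n^{-1/2}$, with the $k$-th eigenvalue of the ESGOP in the denominator.

Smoothed gradients exist even when gradients do not. For a Weierstrass function or a Brownian path, that eigenvalue tends to infinity as $h\to0$. This raises a question.

> Does a diverging ESGOP allow the CMS to be estimated faster than $n^{-1/2}$, and by how much?

The difficulty is that the divergence comes from fine oscillations of $f$, which are the hardest part of an unknown link to learn. We answer the question with matching upper and lower bounds. A single index with an unknown Brownian link is estimable at rate $n^{-3/4}$, and the exponent approaches $2$ for rougher links. Oscillations too fine to be learned still help, because they correlate the responses of pairs of points whose true projections nearly coincide.

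### 1.1 Prior Theoretical Works

**Unknown links.** Sliced inverse regression [11], structure-adaptive methods [3, 6] and the ESGOP [13] all aim at the rate $n^{-1/2}$. Smoothed gradients of non-smooth functions were used in [4] to test for low-dimensional structure from queries. We know of no earlier rate faster than $n^{-1/2}$ for the CMS over a nonparametric class of links with non-vanishing noise.

**Irregular problems.** The shift of a *known* signal with a cusp or a jump can be estimated faster than $n^{-1/2}$ [7, 1]. The same holds for the boundary in a parametric change-plane model [9]. Arias-Castro and Zheng [1, Section 6.5] suggest that $n^{-1/2}$ is also suboptimal for aligning unknown discontinuous signals. Path roughness yields fast rates for point impacts [12] and lead-lag times [5], where values of the rough path are observed directly. In our problem the rough function is unknown and is seen only through noise.

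| Method | Link | Error, $d$ fixed |
|---|---|---|
| Structure adaptation [3, 6] | smooth, $k\le4$ | $n^{-1/2}$ up to logarithms |
| ESGOP at fixed radius [13] | differentiable | $n^{-1/2}$ |
| Change-plane [9] | parametric, with a jump | $n^{-1}$ |
| This paper | no locally $L^2$ directional derivative | $o(n^{-1/2})$ |
| This paper | roughness exponent $s$ | Corollary 3.8, optimal |

**Borrowed ideas.** We take importance-weighted smoothed gradients and split-sample products from [13]. Shrinking an anisotropic window along the current estimate is the idea of Hristache, Juditsky, Polzehl and Spokoiny [6]. The variance calculation follows the pattern for quadratic functionals [2]. Our weighting of scales resembles the frequency weighting used for time delays of Gaussian signals with known spectrum [10].

### 1.2 Detailed Contributions

We call the $k$-th eigenvalue of the ESGOP, as a function of $h$, the *profile*. From a lower envelope $\psi$ of the profile we define an explicit radius $r_n(\psi)$. We prove that this radius is the minimax rate for all $n\ge Cd$ (Theorems 3.5 and 3.6).

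The estimator does not know $\psi$, and it reports a valid bound on its own error. It runs in polynomial time once $n$ exceeds a fixed power of $d$.

### 1.3 Outline of the Paper

Section 2 fixes the setting. Section 3 presents the estimator and the results, which are proved in Section 4. Appendix A constructs the initial estimate.

## 2 Preliminaries

### 2.1 Notations

We write $\varphi_h$ for the density of $\mathcal N(0,h^2I)$ in any dimension, and $\gamma=\mathcal N(0,I_d)$. The inner product and norm of $L^2(\gamma)$ are $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|_\gamma$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge1$. For $0<r\le1/4$, let $\mathcal H(r)$ be the set of dyadic numbers in $[r,1/4]$. Constants $c,C$ never depend on $n$ or $d$.

### 2.2 Central Mean Subspace

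We observe $n$ independent copies of $(X,Y)$. The dimension $1\le k<d$ is known, and $U$ has orthonormal columns. For another such matrix $V$, with orthonormal complement $V_\perp$, the loss is
$$\sin_\Theta(V,U)=\|V_\perp^\top U\|.$$
This is a metric on $k$-dimensional subspaces, equivalent to the loss of [13].

**Assumption 1.** $X$ has a known density $p>0$, and $\rho=\varphi_1/p$ satisfies $\rho(x)\,\mathbb E[Y^2\mid X=x]\le1$ almost everywhere.

After rescaling $Y$, this covers every design with $p\ge c\varphi_1$ and bounded $\mathbb E[Y^2\mid X]$. The noise may depend on $X$, and $f$ need not be continuous.

Assumption 1 gives $\|g\|_\gamma\le1$. For a batch of $m$ observations and $\Phi\in L^2(\gamma)$, put
$$\hat g(\Phi)=\frac1m\sum_{i=1}^m\rho(X_i)Y_i\Phi(X_i),\qquad \xi(\Phi)=\hat g(\Phi)-\langle g,\Phi\rangle_\gamma .$$
This estimate is unbiased, and
$$\mathbb E\,\xi(\Phi)^2\le\|\Phi\|_\gamma^2/m. \tag{1}$$

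## 3 Main Results

### 3.1 The Profile of the ESGOP

For $h\le1/2$, let $\beta_h=\nabla(g*\varphi_h)$. The ESGOP of [13] with location scale $\sigma_\theta=1/2$, and its profile, are
$$\overline M_h=\mathbb E_{\theta\sim\mathcal N(0,I_d/4)}\big[\beta_h(\theta)\beta_h(\theta)^\top\big],\qquad \lambda(h)=\lambda_k(\overline M_h).$$
Cauchy–Schwarz gives $\lambda(h)\le2^kh^{-2}$. Gaussian convolution is injective, so $\lambda(h)>0$ unless $f$ is invariant along some direction.

**Definition 3.1.** Let $\ell>0$ and $3\le q<4$. A function $\psi$ on the dyadic numbers is *$(\ell,q)$-admissible* if
$$\psi(1/2)=\ell,\qquad \psi(h)\le\psi(h/2)\le q\,\psi(h).$$
The class $\mathcal P(\psi)$ consists of the $k$-index laws satisfying Assumption 1 with $\lambda(h)\ge\psi(h)$ for all dyadic $h$. We write $\mathcal P(\ell)$ when $\psi\equiv\ell$.

For any nonnegative $\psi$, define the *information above scale $r$* by
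$$J_n(r;\psi)=\min_{t\ge0}\Big\{nt+n^2\sum_{h\in\mathcal H(r):\ \psi(h)>t}h^{k+2}\psi(h)^2\Big\}. \tag{2}$$
The first term accounts for scales at which the link can be learned. The second accounts for scales visible only through pairs of observations. The *critical radius* is
$$r_n(\psi)=\min\{r\le1/4\text{ dyadic}:\ r^2J_n(r;\psi)\ge d\}.$$

**Lemma 3.2.**

(a) $J_n(r;\psi)$ is nonincreasing in $r$ and nondecreasing in $\psi$. If $0<am\le n$, then $J_m(r;a\psi)\ge(am/n)^2J_n(r;\psi)$.

(b) $J_n(r;\psi)\ge\min\{n\psi(h),\,n^2h^{k+2}\psi(h)^2\}$ for every $h\in\mathcal H(r)$.

(c) If $\psi$ is admissible and $r\le1/4$ is dyadic, then $J_n(r/2;\psi)\le qJ_n(r;\psi)$.

*Proof.* Parts (a) and (b) follow directly from (2). For (c), let $t$ attain the minimum at $r$. If $t\ge\psi(r)$, then $J_n(r/2;\psi)\le n\psi(r/2)\le qnt$. Otherwise the sum contains the term $h=r$, and the new term is at most $2^{-k-2}q^2\le2$ times that term. ∎

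Thus, for admissible $\psi$, halving $r$ multiplies $r^2J_n(r;\psi)$ by a factor in $[1/4,q/4]$. By (b), $r_n(\psi)$ exists once $n\ge C(k,\ell)d$.

### 3.2 Anisotropic Smoothed Gradients

Smoothing at a small radius in all $d$ directions would inflate the variance by $h^{-d}$. Given a current estimate $V$, we instead use radius $h$ along $V$ and radius $1$ across it.

Write $z=V^\top x$ and $w=V_\perp^\top x$. For $\theta\in\mathbb R^k$, define
$$b_h(\theta)=\Big\langle g,\ \frac{\varphi_h(z-\theta)}{\varphi_1(z)}\,\frac{z-\theta}{h^2}\Big\rangle_\gamma,\qquad a_h(\theta)=\Big\langle g,\ \frac{\varphi_h(z-\theta)}{\varphi_1(z)}\,w\Big\rangle_\gamma. \tag{3}$$
Let $\varpi$ be the density of $\mathcal N(0,I_k/2)$, and set
$$[u,v]=\int u(\theta)v(\theta)^\top\varpi(\theta)\,d\theta,\qquad B_h=[b_h,b_h],\qquad \mu(h)=\lambda_{\min}(B_h).$$

**Proposition 3.3 (No bias, no loss of signal).** Suppose $\sin_\Theta(V,U)\le r\le1/4$. Then $\operatorname{col}(U)=\operatorname{col}(V+V_\perp A)$ for a matrix $A$ with $\|A\|\le2r$. For every $h\in\mathcal H(r)$,
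$$a_h=Ab_h\qquad\text{and}\qquad\mu(h)\ge2^{-k}\lambda(2h).$$

The identity $a_h=Ab_h$ is exact, which is why no Taylor expansion of $f$ will be needed.

### 3.3 Estimation of CMS

We begin from an estimate of constant accuracy.

**Lemma 3.4 (Initialization).** There are $C=C(k,\ell,\delta)$ and $D=D(k,\ell)$ with the following property. Over $\mathcal P(\ell)$, $Cd$ observations suffice to find $V$ with $\sin_\Theta(V,U)\le1/4$ with probability at least $1-\delta/2$. With $Cd^D$ observations, this can be done in polynomial time.

We then regress $a_h$ on $b_h$, using an independent estimate of $b_h$ as an instrument. Let $\hat a_h,\hat b_h$ be (3) with $\hat g(\cdot)$ in place of $\langle g,\cdot\rangle_\gamma$. A prime marks an estimate from a second, independent batch. Below, $C_0$ is a large constant depending only on $k$.

> **Algorithm 1.** Input: the sample, $\ell$ and $\delta$.
>
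> Compute $V$ from half of the sample by Lemma 3.4. Set $r=1/4$ and $R=\lfloor\frac12\log_2n\rfloor$.
>
> For $j=R,R-1,\dots,1$, with $m=\lfloor2^{-j-3}n\rfloor$ and $K=2^jC_0/\delta$:
>
> 1. From two fresh batches of size $m$, compute for each $h\in\mathcal H(r)$
> $$L(h)=\tfrac23\Big(\min_{|\eta|=1}\eta^\top[\hat b_h,\hat b_h']\eta-\tau_h\Big)_+,\qquad \tau_h=\frac{K\sqrt{h/r}}{m\,h^{2+k/2}}.$$
> 2. Set $\hat J=J_m(r;L)$ and $r^+=\max\{n^{-2},K(d/\hat J)^{1/2}\}$. If $r^+\ge r$, go to the next $j$.
> 3. Take weights $\omega_h\propto h^{k+2}L(h)\,\mathbf 1\{L(h)>\hat J/(2m)\}$, normalized so that $\sum_h\omega_hL(h)=1$.
> 4. From two further fresh batches of size $m$, compute
> $$\hat A=\Big(\sum_h\omega_h[\hat a_h,\hat b_h']\Big)\Big(\sum_h\omega_h[\hat b_h,\hat b_h']\Big)^{-1},$$
> with $\hat A=0$ if the inverse does not exist.
> 5. Replace $V$ by an orthonormal basis of $\operatorname{col}(V+V_\perp\hat A)$, and $r$ by $r^+$.
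>
> Return $\widehat U=V$ and $\hat r=r$.

The loop uses at most $n/2$ observations and $O(\log n)$ scales per round. Each bracket is a sum, over pairs of observations, of Gaussian integrals with closed forms. The loop therefore takes polynomially many operations.

### 3.4 Upper and Lower Bounds on Estimation Error

**Theorem 3.5 (Adaptive upper bound).** Fix $k,\ell,q$ and $\delta\in(0,1)$. There are $C_1=C_1(k,\ell,\delta)$ and $C_2=C_2(k,\ell,q,\delta)$ such that the following holds for all $d>k$, $n\ge C_1d$ and $(\ell,q)$-admissible $\psi$. Under every law in $\mathcal P(\psi)$, with probability at least $1-\delta$,
$$\sin_\Theta(\widehat U,U)\le\hat r\le C_2\,r_n(\psi).$$

**Theorem 3.6 (Lower bound).** There are $\ell_0,c>0$, depending only on $k$ and $q$, such that the following holds. If $\psi$ is $(\ell,q)$-admissible with $\ell\le\ell_0$, and $r_n(\psi)$ exists, then
$$\inf_{\widehat U}\ \sup_{P\in\mathcal P(\psi)}\mathbb P\big\{\sin_\Theta(\widehat U,U)\ge c\,r_n(\psi)\big\}\ge\frac13 .$$
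The bound holds even for $X\sim\gamma$, independent Gaussian noise and bounded continuous links.

Some upper limit on $\ell$ is necessary, since $\mathcal P(\psi)$ is empty for large $\ell$.

**Remark (Confidence sets).** The ball of radius $\hat r$ around $\widehat U$ has coverage $1-\delta$ over all of $\mathcal P(\ell)$. Its radius has order $r_n(\psi)$ on each subclass. Adaptation therefore costs no logarithm, either for estimation or for inference.

**Remark (Approximately known design).** The upper bound uses the data only through (1) and the independence of batches. Suppose the weights use a density $\tilde p$ with $p/\tilde p\le2$ and $\|g\cdot(p/\tilde p-1)\|_\gamma\le n^{-1/2}$. Then (1) holds with $5/m$ in place of $1/m$, and Theorem 3.5 persists with larger constants. The CMS can thus be estimated more accurately than the design is known.

### 3.5 Instantiation for Rough Links

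**Corollary 3.7 (Any roughness helps).** Fix a $k$-index law satisfying Assumption 1. Suppose that for no unit vector $\eta$ does the distributional derivative $\partial_\eta f$ belong to $L^2_{\rm loc}$. Then $\inf_h\lambda(h)>0$, the infimum being over dyadic $h$. Run with any $0<\ell\le\inf_h\lambda(h)$, Algorithm 1 has error $o(n^{-1/2})$ with probability at least $1-\delta$.

**Corollary 3.8 (Roughness exponent $s$).** Let $\psi(h)=\ell(2h)^{2s-2}$ with $0<s\le1$ and $\ell$ sufficiently small. For large $n$ and $k<d\le n^{1/3}$, the minimax rate over $\mathcal P(\psi)$ is
$$r_n(\psi)\asymp\begin{cases}\sqrt d\;n^{-\frac{k+2}{2k+4s}}, & k+4s>2,\\[4pt] \dfrac{\sqrt d}{n\sqrt{\log n}}, & k=1,\ s=1/4,\\[8pt] (d/n^2)^{\frac1{1+4s}}, & k=1,\ s<1/4.\end{cases}$$

**Remark (Examples).** Let $s<1$, let $f$ be bounded, and let $Q\subsetneq Q'$ be concentric balls. Suppose that for small $v$,
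$$\|f(\cdot+v)-f\|_{L^2(Q)}\ge c|v|^s,\qquad\|f(\cdot+v)-f\|_{L^2(Q')}\le C|v|^s.$$
Then $\|f-f*\varphi_h\|_{L^2(Q')}\le Ch^s$. Taking $v=th\eta$ with $|\eta|=1$ gives, for small $h$,
$$c(th)^s\le th\,\|\partial_\eta(f*\varphi_h)\|_{L^2(Q')}+2Ch^s.$$
A large constant $t$ yields $\lambda(h)\ge c'h^{2s-2}$. This covers the Weierstrass function $\sum_j2^{-js}\cos(2^jz)$. With $s=1/2$, it covers bounded links that follow a Brownian path on an interval.

The rates are optimal over the whole class $\mathcal P(\psi)$. Special subfamilies, such as a single step, can admit faster rates.

## 4 Analysis

### 4.1 Proof of Proposition 3.3 (No Bias, No Loss of Signal)

Let $G=V^\top U$, so that $(1-r^2)I\preceq G^\top G\preceq I$. The matrix $A=V_\perp^\top UG^{-1}$ satisfies $(V+V_\perp A)G=U$ and $\|A\|\le2r$.

For a covariance matrix $S$, let $f_S$ be the convolution of $f$ with $\mathcal N(0,S)$. The convolution of $g$ with $\mathcal N(0,h^2VV^\top+V_\perp V_\perp^\top)$ equals $f_S(U^\top\cdot)$, where
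$$S=h^2G^\top G+I-G^\top G,\qquad h^2I\preceq S\preceq2h^2I.$$
Differentiating the Gaussian kernel shows that the gradient of this convolution at $V\theta$ is $Vb_h(\theta)+V_\perp a_h(\theta)$. Hence
$$b_h(\theta)=G\,\nabla f_S(G^\top\theta),\qquad a_h(\theta)=V_\perp^\top U\,\nabla f_S(G^\top\theta)=Ab_h(\theta).$$

Next, $f*\varphi_{2h}$ is the convolution of $f_S$ with $\mathcal N(0,4h^2I-S)$. For unit $\eta$, Jensen's inequality gives
$$\lambda(2h)\le\mathbb E_{T\sim\mathcal N(0,S_1)}\big(\eta^\top\nabla f_S(T)\big)^2,\qquad S_1=(\tfrac14+4h^2)I-S.$$
For $\theta\sim\varpi$, the vector $G^\top\theta$ has covariance $S_2=G^\top G/2$, and
$$\tfrac14I\preceq S_1\preceq\tfrac7{16}I\preceq S_2\preceq\tfrac12I.$$
So the density of $\mathcal N(0,S_1)$ is at most $2^{k/2}$ times that of $\mathcal N(0,S_2)$. It follows that
$$B_h\succeq2^{-k/2}\lambda(2h)\,GG^\top\succeq2^{-k}\lambda(2h)I.\qquad∎$$

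### 4.2 Proof of Theorem 3.5 (Upper Bound)

In the next three lemmas, constants depend only on $k$. We condition on earlier rounds, so that $V$ and $r$ are fixed.

An *elementary error at scale $h$* is a random function $u_h(\theta)=\xi(\Phi_{h,\theta})$, where
$$\Phi_{h,\theta}(x)=\frac{\varphi_h(z-\theta)}{\varphi_1(z)}\Big(v_1^\top w+\frac{v_2^\top(z-\theta)}h\Big),\qquad|v_1|,|v_2|\le1.$$
The vectors $v_1,v_2$ may depend on $h$, but not on $\theta$ or on the batches in use.

**Lemma 4.1 (Noise).** For finitely many dyadic $h\le1/4$, let $u_h$ and $u_h'$ be elementary errors from two independent batches of size $m$. For deterministic $F\in L^2(\varpi)$ and $c_h\in\mathbb R$,
$$\mathbb E\big([u_h,F]^2\big)\le\frac Cm[F,F],\qquad\mathbb E\Big(\sum_hc_h[u_h,u_h']\Big)^2\le\frac C{m^2}\sum_hc_h^2h^{-k}. \tag{4}$$

*Proof.* Since $|z|^2\le\frac32|\theta|^2+3|z-\theta|^2$ and $h\le1/4$,
$$\sqrt{\varpi(\theta)\varphi_1(z)}\;|\Phi_{h,\theta}(x)|\le Ce^{-|\theta|^2/8}\varphi_{2h}(z-\theta)\,(1+|v_1^\top w|). \tag{5}$$
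We have $[u_h,F]=\xi(\Psi)$ with $\Psi=\int\Phi_{h,\theta}F(\theta)\varpi(\theta)\,d\theta$. By (5) and Young's inequality,
$$\|\Psi\|_\gamma^2\le C\big\|\varphi_{2h}*(|F|\sqrt\varpi)\big\|_{L^2(\mathbb R^k)}^2\le C[F,F].$$
The first bound now follows from (1).

For the second bound, let
$$\Psi_h(x,x')=\int\Phi_{h,\theta}(x)\Phi'_{h,\theta}(x')\varpi(\theta)\,d\theta.$$
Applying (1) to each batch in turn bounds the expectation by $m^{-2}\|\sum_hc_h\Psi_h\|^2_{\gamma\otimes\gamma}$. By (5),
$$|\langle\Psi_h,\Psi_{h'}\rangle_{\gamma\otimes\gamma}|\le C\iint e^{-|\theta|^2/4}\,(\varphi_{2h}*\varphi_{2h'})(\theta-\theta')^2\,d\theta\,d\theta'\le C(h\vee h')^{-k}.$$
For $h=2^{-i}$ and $h'=2^{-j}$, the right side equals $C(hh')^{-k/2}2^{-k|i-j|/2}$. The symmetric matrix $(2^{-k|i-j|/2})_{i,j}$ has bounded row sums, hence bounded operator norm. This proves the second bound. ∎

Write $\varepsilon_h=\hat b_h-b_h$. For $|v|\le1$, the function $h\,v^\top\varepsilon_h$ is an elementary error. In the next two lemmas we assume $\sin_\Theta(V,U)\le r$, so every $B_h$ with $h\in\mathcal H(r)$ is invertible.

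**Lemma 4.2 (Estimating the information).** With probability at least $1-C/K$, we have $L\le\mu$ on $\mathcal H(r)$ and
$$\min\{r,r^+\}\le\max\Big\{n^{-2},\ 14K\sqrt{d/J_m(r;\mu)}\Big\}. \tag{6}$$

*Proof.* Let $\bar b_h=B_h^{-1/2}b_h$, whose coordinates are orthonormal in $L^2(\varpi)$. For unit $\eta$,
$$|\eta^\top[\varepsilon_h,b_h]\eta|\le\|[\varepsilon_h,\bar b_h]\|\,|B_h^{1/2}\eta|\le\tfrac14\eta^\top B_h\eta+\|[\varepsilon_h,\bar b_h]\|^2.$$
The same holds for $\varepsilon_h'$. Therefore
$$\big|\eta^\top([\hat b_h,\hat b_h']-B_h)\eta\big|\le\tfrac12\eta^\top B_h\eta+\Xi_h,$$
where
$$\Xi_h=\|[\varepsilon_h,\bar b_h]\|^2+\|[\varepsilon_h',\bar b_h]\|^2+\|[\varepsilon_h,\varepsilon_h']\|.$$
By (4), $\mathbb E\,\Xi_h\le C/(mh^{2+k/2})$. Hence $\mathbb P\{\Xi_h>\tau_h\}\le(C/K)\sqrt{r/h}$, and these probabilities sum to at most $C/K$ over $\mathcal H(r)$. Outside these events,
$$L(h)\le\mu(h)\le3L(h)+4\tau_h\le8\max\{L(h),\tau_h\}.$$

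Let $t$ attain the minimum defining $\hat J$, and use the threshold $8t$ in $J_m(r;\mu)$. A scale with $\mu(h)>8t$ satisfies either $\mu(h)\le8\tau_h$, or both $\mu(h)\le8L(h)$ and $L(h)>t$. Since $m^2h^{k+2}\tau_h^2=K^2/(hr)$,
$$J_m(r;\mu)\le64\hat J+\frac{128K^2}{r^2}\le\frac{192K^2d}{\min\{r,\,K(d/\hat J)^{1/2}\}^2}.$$
This gives (6). ∎

**Lemma 4.3 (One refinement).** Condition on step 1, and suppose $L\le\mu$ and $r^+<r$. With probability at least $1-C/K^2$, the updated $V$ satisfies $\sin_\Theta(V,U)\le r^+$.

*Proof.* Put $t=\hat J/(2m)$ and $T=m^2\sum_{L(h)>t}h^{k+2}L(h)^2$. By (2), $T\ge\hat J/2$. The nonzero weights are $\omega_h=m^2h^{k+2}L(h)/T$, so
$$\frac1m\sum_h\omega_h\le\frac1{mt}=\frac2{\hat J},\qquad\frac1{m^2}\sum_h\frac{\omega_h^2}{h^{k+2}}=\frac1T\le\frac2{\hat J}. \tag{7}$$

Let $B=\sum_h\omega_hB_h$. Since $L\le\mu$, we have $B\succeq I$. The functions $\tilde b_h=B^{-1/2}b_h$ satisfy $\sum_h\omega_h[\tilde b_h,\tilde b_h]=I$. For any elementary errors $u_h$ from the unprimed batch,
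$$\mathbb E\Big|\sum_h\omega_h[u_h,\tilde b_h]\Big|^2\le\frac C{\hat J},\qquad\mathbb E\Big|\sum_h\omega_h[u_h,B^{-1/2}\varepsilon_h']\Big|^2\le\frac C{\hat J}. \tag{8}$$
For the first bound, (4) and the Minkowski and Cauchy–Schwarz inequalities give $Cm^{-1}\sum_h\omega_h$. For the second, apply (4) with $c_h=\omega_h/h$. In both cases (7) finishes the estimate. The first bound also holds for errors from the primed batch.

Define
$$E_1=\sum_h\omega_h\big[\hat a_h-A\hat b_h,\ B^{-1/2}\hat b_h'\big],$$
$$E_2=\sum_h\omega_h\Big(\big[B^{-1/2}\varepsilon_h,\ B^{-1/2}\hat b_h'\big]+\big[\tilde b_h,\ B^{-1/2}\varepsilon_h'\big]\Big).$$
Then $\sum_h\omega_h[\hat b_h,\hat b_h']=B^{1/2}(I+E_2)B^{1/2}$. Whenever $\|E_2\|<1$, it follows that
$$\hat A-A=E_1(I+E_2)^{-1}B^{-1/2}.$$

Because $a_h=Ab_h$ and $\|A\|\le2h$, each coordinate of $\frac12(\hat a_h-A\hat b_h)$ is an elementary error. Because $r\le h$, so is each coordinate of $rB^{-1/2}\varepsilon_h$ and of $rB^{-1/2}\varepsilon_h'$. By (8),
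$$\mathbb E\|E_1\|_F^2\le\frac{Cd}{\hat J}\le\frac{C(r^+)^2}{K^2},\qquad\mathbb E\|E_2\|_F^2\le\frac C{r^2\hat J}\le\frac C{K^2}.$$
With probability at least $1-C/K^2$, we have $\|E_1\|\le r^+/2$ and $\|E_2\|\le1/2$. On this event $\|\hat A-A\|\le r^+$.

A unit vector $(V+V_\perp\hat A)y$ has $|y|\le1$. It therefore lies within $r^+$ of $(V+V_\perp A)y\in\operatorname{col}(U)$. ∎

*Proof of Theorem 3.5.* For large $C_0$, the failure probabilities in Lemmas 4.2 and 4.3 sum to at most $\delta/2$ over all rounds. Together with Lemma 3.4, this gives an event of probability at least $1-\delta$ on which $\sin_\Theta(V,U)\le r$ and (6) hold throughout. It remains to bound $\hat r$ on this event.

Let $r^{(j)}$ be the radius entering round $j$, and let $r^{(0)}=\hat r$. Proposition 3.3 gives $\mu\ge2^{-k-2}\psi$. Also $m\ge2^{-j-4}n$ when $n\ge64$. By (6) and Lemma 3.2(a),
$$r^{(j-1)}\le\max\Big\{n^{-2},\ C4^j\sqrt{d/J_n(r^{(j)};\psi)}\Big\}.$$

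Write $r_n=r_n(\psi)$ and $q=4^\alpha$, so that $\alpha<1$. Lemma 3.2 gives
$$\sqrt{d/J_n(r;\psi)}\le2r_n\max\{1,(r/r_n)^\alpha\}\qquad\text{for }0<r\le1/4.$$
Taking $t=0$ in (2) and using $\psi(h)\le\ell h^{-2}$ gives $1\le r_n^2J_n(r_n;\psi)\le Cn^2r_n$. Hence $n^{-2}\le Cr_n$.

The numbers $x_j=\max\{0,\log(r^{(j)}/r_n)\}$ therefore satisfy $x_{j-1}\le\alpha x_j+Cj$ and $x_R\le C\log n$. We conclude that
$$x_0\le C\alpha^R\log n+C\sum_{j\ge1}j\alpha^{j-1}\le C.\qquad∎$$

### 4.3 Proof of Theorem 3.6 (Lower Bound)

Constants here depend only on $k$ and $q$. Let $X\sim\gamma$, with independent $\mathcal N(0,1/2)$ noise. We draw the link at random, reveal its coarse scales to the statistician, and integrate out its fine scales.

**Step 1: a random link in the class.** Build a set of scales $\mathcal S$ as follows. Start from $1/4$. After a scale $h$, take the largest dyadic $h'$ with $\psi(h')\ge2\psi(h)$, if there is one.

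For dyadic $h\le1/4$, let $\Lambda_h$ contain one vector from each pair $\pm\nu\in\mathbb Z^k$ with $1/(2h)<\|\nu\|_\infty\le1/h$. Then $|\Lambda_h|\asymp h^{-k}$. With independent standard normal variables $\zeta_\nu,\zeta_\nu'$, put
$$f=\kappa\sum_{h\in\mathcal S}F_h,\qquad F_h(z)=\sqrt{h^{k+2}\psi(h)}\sum_{\nu\in\Lambda_h}\big(\zeta_\nu\cos\nu^\top z+\zeta_\nu'\sin\nu^\top z\big).$$

We use the Salem–Zygmund bound [8, Chapter 6]. It states that a centered Gaussian trigonometric polynomial in $k$ variables, of degree at most $N\ge2$ and pointwise variance $\sigma^2$, has expected sup norm at most $C\sigma\sqrt{\log N}$. Since $q<4$,
$$\sum_h\mathbb E\|F_h\|_\infty\le C\sum_h\sqrt{h^2\psi(h)\log(1/h)}\le C\sqrt\ell. \tag{9}$$
In particular, the series converges uniformly almost surely.

Let $W_h=h^{k+2}\sum_{\nu\in\Lambda_h}\zeta_\nu^2\,\nu\nu^\top$. Each $W_h$ is almost surely positive definite, with $\mathbb EW_h\succeq cI$ and $\mathbb E\|W_h-\mathbb EW_h\|_F^2\le Ch^k$. By Chebyshev's inequality and the Borel–Cantelli lemma,
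$$W:=\inf_{h\le1/4\text{ dyadic}}\lambda_{\min}(W_h)>0\quad\text{almost surely.}$$
The law of $W$ depends only on $k$.

For each dyadic $h'$ there is $h\in\mathcal S$ with $h\ge h'/2$ and $\psi(h)\ge\psi(h')/2$. The density of $\mathcal N(0,I_k/4)$ is bounded below on $[-\pi,\pi]^k$. Parseval's identity therefore gives
$$\lambda(h')\ge c\kappa^2\psi(h)\min_{|\eta|=1}h^{k+2}\sum_{\nu\in\Lambda_h}\zeta_\nu^2(\eta^\top\nu)^2e^{-h'^2|\nu|^2}\ge c\kappa^2W\psi(h').$$

Choose $\kappa=\kappa(k)$ so that $\lambda\ge\psi$ with probability at least $0.95$. By (9), we can then choose $\ell_0$ so that $\|f\|_\infty\le1/2$ with probability at least $0.95$. With prior probability at least $0.9$, the law belongs to $\mathcal P(\psi)$ for every $U$.

**Step 2: the alternatives.** Fix a dyadic $r\le1/4$. By a volume bound, the unit ball of $\operatorname{span}(e_{k+1},\dots,e_d)$ contains a $1/16$-separated set $\mathcal V$ with $|\mathcal V|\ge16^{d-k}$. For $v\in\mathcal V\cup\{0\}$, put
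$$u_v=\sqrt{1-r^2|v|^2}\,e_1+rv,\qquad U_v=(u_v,e_2,\dots,e_k).$$
Then $|u_v-e_1|\le2r$. For distinct $v,v'\in\mathcal V$,
$$\sin_\Theta(U_v,U_{v'})\ge|u_v-u_{v'}|/\sqrt2\ge r/23.$$
Let $Q_v$ be the law of the sample under $U_v$, averaged over the prior on $f$.

**Step 3: the divergence.** We claim that for every $\mathcal R\subseteq\mathcal S$,
$$\mathrm{KL}(Q_v\|Q_0)\le Cn\sum_{h\in\mathcal R}\psi(h)(r\wedge h)^2+Cn^2\sum_{h\in\mathcal S\setminus\mathcal R}h^{k+2}\psi(h)^2(r\wedge h)^2. \tag{10}$$

Revealing $(F_h)_{h\in\mathcal R}$ can only increase the divergence. Given these functions and the covariates, the response vector is Gaussian, with some mean $M_v$ and covariance $\Sigma_v\succeq I/2$. The conditional divergence is at most
$$|M_v-M_0|^2+2\|\Sigma_v-\Sigma_0\|_F^2.$$
Here the covariance part is bounded by its symmetrization, $\frac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_v-\Sigma_0)\Sigma_v^{-1}(\Sigma_v-\Sigma_0)\}$.

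For the means,
$$\mathbb E\big(F_h(U_v^\top X)-F_h(U_0^\top X)\big)^2=2h^{k+2}\psi(h)\sum_{\nu\in\Lambda_h}\mathbb E\big[1-\cos\big(\nu_1(u_v-e_1)^\top X\big)\big]\le C\psi(h)(r\wedge h)^2.$$
The $F_h$ are independent and centered, so this gives the first sum in (10).

For the covariances, the unrevealed part of $f$ has covariance function $\mathcal K(z)=\sum_\nu s_\nu\cos\nu^\top z$. Here $s_\nu=\kappa^2h^{k+2}\psi(h)$ for $\nu\in\Lambda_h$ and $h\in\mathcal S\setminus\mathcal R$. The diagonals of $\Sigma_v$ and $\Sigma_0$ agree.

For an off-diagonal entry, note that $u_v+e_1,\ u_v-e_1,\ e_2,\dots,e_k$ are mutually orthogonal. We may therefore write
$$U_v^\top(X_1-X_2)=Z+\Delta e_1,\qquad U_0^\top(X_1-X_2)=Z-\Delta e_1,$$
with $Z$ and $\Delta$ independent and $\mathbb E\Delta^2\le2r^2$. The coordinates of $Z$ are independent Gaussians with variances in $[1,2]$, so $Z$ modulo $2\pi$ has a bounded density. By Parseval's identity,
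$$\mathbb E\big(\mathcal K(Z+\Delta e_1)-\mathcal K(Z-\Delta e_1)\big)^2\le C\sum_\nu s_\nu^2\,\mathbb E\sin^2(\nu_1\Delta)\le C\sum_{h\in\mathcal S\setminus\mathcal R}h^{k+2}\psi(h)^2(r\wedge h)^2.$$
Summing over entries proves (10).

**Step 4: choosing what to reveal.** Let $t$ attain the minimum in $J_n(r;\psi)$. We use that $\psi$ at least doubles along $\mathcal S$, and that $h^2\psi(h)$ decays geometrically as $h$ is halved.

- If $t\ge\psi(r)$, take $\mathcal R=\mathcal S$. Then (10) is at most $Cnr^2\psi(r)\le Cr^2nt$.
- If $t<\psi(r)$, take $\mathcal R=\{h\in\mathcal S:\psi(h)\le t\}$. The first sum in (10) is at most $2tr^2$. In the second sum, each scale $h\ge r$ contributes $r^2$ times a term of the sum in (2). The scales $h<r$ contribute at most $Cr^{k+4}\psi(r)^2$ in total, and the scale $h=r$ is present in (2).

In both cases, $\mathrm{KL}(Q_v\|Q_0)\le Cr^2J_n(r;\psi)$.

Take $r=2^{-i}r_n(\psi)$. By Lemma 3.2(c) and the minimality of $r_n(\psi)$, we have $r^2J_n(r;\psi)\le(q/4)^{i-1}d$. Since $d\le(k+1)(d-k)$, a large constant $i$ makes every divergence at most $(d-k)\log2$.

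By Fano's inequality, any guess of a uniformly drawn $v\in\mathcal V$ fails with probability at least
$$1-\frac{(d-k+1)\log2}{(d-k)\log16}\ge\frac12.$$
Thus every estimator errs by at least $r/46$ with average probability at least $1/2$. Links outside the class account for at most $0.1$ of this probability, which proves the theorem. ∎

### 4.4 Proofs of Corollaries 3.7 and 3.8

*Proof of Corollary 3.7.* Suppose $\lambda(h_i)$ stays bounded along some sequence $h_i\to0$. Pass to a subsequence along which minimizing unit vectors $\eta_i$ converge to some $\eta$. The functions $\partial_{\eta_i}(f*\varphi_{h_i})$ are bounded in $L^2(\mathcal N(0,I_k/4))$ and converge to $\partial_\eta f$ as distributions. Weak compactness gives $\partial_\eta f\in L^2_{\rm loc}$, a contradiction.

So $\lambda(h)\to\infty$. Each $\lambda(h)$ is positive, since $f$ has no invariant direction. Hence $\inf_h\lambda(h)>0$.

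Define $\psi(1/2)=\ell$ and $\psi(h/2)=\min\{3\psi(h),\inf_{h'\le h/2}\lambda(h')\}$, with $h'$ dyadic. This function is $(\ell,3)$-admissible, lies below $\lambda$, and tends to infinity. For each fixed dyadic $h\le1/4$ and all large $n$, Lemma 3.2(b) gives $r_n(\psi)\le2\sqrt{d/(n\psi(h))}$. Thus $\sqrt n\,r_n(\psi)\to0$, and Theorem 3.5 applies. ∎

*Proof of Corollary 3.8.* The function $\psi$ is admissible with $q=\max\{3,4^{1-s}\}$. Let $h_*\asymp n^{-1/(k+2s)}$ be dyadic, so that
$$n^2h^{k+2}\psi(h)^2\asymp n\psi(h)\,(h/h_*)^{k+2s}. \tag{11}$$
We claim that for $r\le h_*$,
$$J_n(r;\psi)\asymp n^2\sum_{h\in\mathcal H(r),\ h\le h_*}h^{k+4s-2}. \tag{12}$$
The upper bound follows by taking $t=\psi(h_*)$ in (2). For the lower bound, fix any $t$. By (11), the scales in (12) with $\psi(h)\le t$ contribute at most $Cnt$, and the remaining scales appear in (2).

The right side of (12) has order $n^{(k+2)/(k+2s)}$, $n^2\log(2h_*/r)$ and $n^2r^{4s-1}$ in the three respective cases. Moreover, $h_*^2J_n(h_*;\psi)\asymp n^{k/(k+2s)}\ge d$, so $r_n(\psi)\le Ch_*$. By Lemma 3.2(c), solving $r^2J_n(r;\psi)\asymp d$ determines $r_n(\psi)$ up to constants. This gives the three rates. ∎

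## Appendix A. Proof of Lemma 3.4 (Initialization)

Let $H_\alpha$ denote the orthonormal Hermite polynomials, and let $g_j$ be the degree-$j$ Hermite component of $g$. Each $g_j$ is a function of $U^\top x$. The matrix $\Gamma_j=\mathbb E_\gamma[\nabla g_j\nabla g_j^\top]$ has trace $j\|g_j\|_\gamma^2$.

Mehler's formula gives $(g*\varphi_{1/2})(\sqrt3\,x/2)=\sum_j(\sqrt3/2)^jg_j(x)$. Hence
$$\mathbb E_{\theta\sim\mathcal N(0,3I_d/4)}\big[\beta_{1/2}(\theta)\beta_{1/2}(\theta)^\top\big]=\sum_{j\ge1}(3/4)^{j-1}\Gamma_j.$$
The density of $\mathcal N(0,I_k/4)$ is at most $3^{k/2}$ times that of $\mathcal N(0,3I_k/4)$. The $k$-th eigenvalue of this sum is therefore at least $2c_0:=3^{-k/2}\ell$.

Choose $D\ge1$ with $j(3/4)^{j-1}\le c_0$ for all $j>D$. Since $\|g\|_\gamma\le1$, the matrix $\Gamma=\sum_{j\le D}\Gamma_j$ satisfies
$$\operatorname{col}(\Gamma)=\operatorname{col}(U),\qquad\lambda_k(\Gamma)\ge c_0,\qquad\operatorname{tr}\Gamma\le D.$$

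**Polynomial time.** We have $\Gamma=TT^\top$, where $T_{i,\alpha}=\sqrt{\alpha_i+1}\,\langle g,H_{\alpha+e_i}\rangle_\gamma$ and $\alpha$ ranges over multi-indices of total degree less than $D$. By (1), the plug-in estimate from $m$ observations satisfies $\mathbb E\|\hat T-T\|_F^2\le D(d+1)^D/m$.

Let $V$ consist of the top $k$ left singular vectors of $\hat T$. Since $T$ has rank $k$,
$$\sqrt{c_0}\,\sin_\Theta(V,U)\le\|V_\perp^\top T\|\le2\|\hat T-T\|.$$
Markov's inequality gives the claim for $m\ge Cd^D$.

**Linear sample size.** Let $Q(V)=\sum_\alpha\langle g,H_\alpha(V^\top\cdot)\rangle_\gamma^2$, summed over $\alpha\in\mathbb N^k$ of total degree at most $D$. Expand $\sum_{j\le D}g_j$ in the Hermite basis of the coordinates $(z,w)$.

Then $Q(U)-Q(V)$ is the sum of the squared coefficients having positive degree in $w$. The quantity $\operatorname{tr}(V_\perp^\top\Gamma V_\perp)$ is the same sum weighted by that degree. Hence
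$$(c_0/D)\sin_\Theta^2(V,U)\le Q(U)-Q(V)\le D\sin_\Theta^2(V,U).$$

Let $\epsilon=c_0/(48D)$, and take a net of subspaces with mesh $\sqrt{\epsilon/D}$ and at most $e^{Cd}$ elements. Estimate each coefficient in $Q$ by the median of $\hat g$ over $C'd$ blocks of constant size. By (1), Hoeffding's inequality and a union bound, the resulting estimate $\hat Q$ is within $\epsilon$ of $Q$ on the whole net with probability at least $1-\delta/2$.

On that event, a maximizer $V$ of $\hat Q$ over the net satisfies $Q(U)-Q(V)\le3\epsilon$. Therefore $\sin_\Theta(V,U)\le1/4$. ∎
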